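\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Si}{Si}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf A Direct Stability Proof for Integrator Forwarding Control of the Unicycle with Actuated Velocity in Polar Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krsti\'c, Todorovski, Kim, and Astolfi showed that, for all positive gains, their global forwarding (GloFo) law globally asymptotically stabilizes the unicycle with actuated velocity in polar coordinates and admits a strict control Lyapunov function (CLF). We prove this theorem by elementary calculus, without transformed dynamics or lemmas on comparison functions. The bound $\sinc^2(2\gamma)+2\gamma^2\ge1$ turns the derivative of the CLF into a scalar differential inequality that integrates in closed form. This gives strictness and an explicit $\mathcal{KL}$ estimate at once. After a substitution, the same proof covers their second (BoFo) law, for line-of-sight angles in $(-\pi,\pi)$.
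\end{abstract}

\section{Introduction}

No continuous static feedback asymptotically stabilizes the unicycle in Cartesian coordinates \cite{brockett}. Polar coordinates are singular at the target and escape this obstruction. In them, Aicardi et al.~\cite{aicardi} obtained global stabilization with a nonstrict Lyapunov function. Han and Wang~\cite{han} made that function strict on compact sets, and Todorovski et al.~\cite{modular} built global strict CLFs by designing the velocity and the steering separately.

Krsti\'c et al.~\cite{source} observed that this separation permits integrator forwarding \cite{mazenc,sepulchre}. Their main result, \cite[Thm.~1]{source}, provides the GloFo steering law, a strict CLF $V$, and a $\mathcal{KL}$ estimate. Its proof rewrites the dynamics in forwarding coordinates and finds $\dot V$ negative definite. It then obtains the estimate from general results on class $\mathcal K$ and $\mathcal{KL}$ functions \cite[Lemmas 4.3, 4.4]{khalil}. The controller reappears in \cite[Thm.~5]{partI}, in a framework that joins the radial and angular Lyapunov functions by a further result \cite[Prop.~1]{partI}, which also rests on \cite[Lemma 4.3]{khalil}.

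We prove \cite[Thm.~1]{source} in full, for the same law, the same $V$, and all positive gains, with none of these tools. The point is that $-\dot V$ dominates positive multiples of both $\sinc^2(2\gamma)V$ and $\gamma^2$, where $\gamma$ is the line-of-sight angle. A weighted sum of the two bounds eliminates $\gamma$ and can be integrated directly. The argument also proves \cite[Thm.~2]{source}. The constant-velocity results of \cite{source} are separate and are not treated here.

Several ingredients are borrowed. The controllers, the CLFs, and the value of $\dot V$ are from \cite{source}. That a forwarding law has gradient ($L_gV$) form is a familiar feature of the method \cite{sepulchre,krstic04}. Dissipation in $\gamma$ is used to offset terms that vanish at $\gamma=0$ in \cite[Prop.~2]{han} and \cite[Lemma 1, Thm.~2]{modular}, where it makes the Lyapunov functions of passivity-based laws strict. Rescaling a Lyapunov function so that it decays exponentially is a classical device; see \cite{praly}.

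\section{The Unicycle and Its Modular Feedback}

The setting is that of \cite{source}. For the unicycle $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=\omega$, write $x=-\rho\cos\delta$, $y=-\rho\sin\delta$, and $\theta=\delta-\gamma$. The distance $\rho>0$, the polar angle $\delta$, and the line-of-sight (LoS) angle $\gamma$ obey
\begin{equation}\label{polar}
\dot\rho=-v\cos\gamma,\quad
\dot\delta=\frac v\rho\sin\gamma,\quad
\dot\gamma=\frac v\rho\sin\gamma-\omega .
\end{equation}

\subsection{Velocity and steering feedback}

The inputs
\begin{equation}\label{inputs}
v=k_1\rho\cos\gamma,\qquad
\omega=\frac{k_1}{2}\sin(2\gamma)+\tilde\omega(\delta,\gamma)
\end{equation}
reduce \eqref{polar} to
\begin{equation}\label{loop}
\dot\rho=-k_1\rho\cos^2\gamma,\quad
\dot\delta=k_1\sin\gamma\cos\gamma,\quad
\dot\gamma=-\tilde\omega .
\end{equation}
This vector field is also defined at $\rho=0$. Its solutions with $\rho_0>0$ satisfy $\rho(t)\ge\rho_0e^{-k_1t}>0$, so they solve \eqref{polar} for as long as they exist.

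\subsection{State spaces and definitions}

Let $X=(\rho,\delta,\gamma)$. We use two state spaces, each with its measure of distance to the target:
\begin{align*}
\mathcal S&=\{\rho>0\}\times\R^2, &
|X|_{\mathcal S}&=\rho+|\delta|+|\gamma|,\\
\mathcal S_1&=\mathcal S\cap\{|\gamma|<\pi\}, &
|X|_{\mathcal S_1}&=\rho+|\delta|+2\tan\tfrac{|\gamma|}{2}.
\end{align*}
For $\mathcal Q\in\{\mathcal S,\mathcal S_1\}$, let $\Sigma$ be $\mathcal Q$ with $\rho>0$ relaxed to $\rho\ge0$. The next two notions are \cite[Defs.~1, 2]{source}. The subscripts $\rho,\delta,\gamma$ denote partial derivatives.

\begin{definition}\label{def:gas}
The point $X=0$ is \emph{globally asymptotically stable (GAS) on $\mathcal Q$} if, for some $\beta\in\mathcal{KL}$, every solution of \eqref{loop} from $X_0\in\mathcal Q$ satisfies $|X(t)|_{\mathcal Q}\le\beta(|X_0|_{\mathcal Q},t)$ for all $t\ge0$.
\end{definition}

\begin{definition}\label{def:clf}
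A $C^1$ function $V$ is a \emph{strict CLF} for \eqref{polar} on $\mathcal Q$, with inputs $(v/\rho,\omega)$, if
\begin{enumerate}
\item on $\Sigma$, it lies between two class $\mathcal K$ functions of $|X|_{\mathcal Q}$;
\item at each $X\in\Sigma\setminus\{0\}$, some $(v/\rho,\omega)\in\R^2$ gives
\begin{equation}\label{clf}
\bigl[(V_\delta+V_\gamma)\sin\gamma-V_\rho\,\rho\cos\gamma\bigr]\frac v\rho-V_\gamma\,\omega<0 .
\end{equation}
\end{enumerate}
\end{definition}

For $v/\rho=k_1\cos\gamma$ and $\omega$ as in \eqref{inputs}, the left side of \eqref{clf} is the derivative $\dot V$ of $V$ along \eqref{loop}.

\section{The Forwarding Controllers}

Let $\sinc a=(\sin a)/a$, with $\sinc0=1$, and let $\Si(a)=\int_0^a\sinc\sigma\,d\sigma$. For gains $k_1,k_2,k_3>0$, set
\begin{equation*}
q=\sqrt{k_1/k_3},\qquad \lambda=\min\{2k_1,\ k_2,\ k_1k_3/k_2\}.
\end{equation*}

\subsection{The Global (GloFo) Controller}

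The following is \cite[Thm.~1]{source}, with the explicit estimate \eqref{decay} added.

\begin{theorem}\label{thm:glofo}
Let $k_1,k_2,k_3>0$, and apply \eqref{inputs} to \eqref{polar} with
\begin{equation}\label{glofo}
\tilde\omega=k_2\gamma+k_3\sinc(2\gamma)\,\zeta,\quad
\zeta=\delta+\frac{k_1}{2k_2}\Si(2\gamma).
\end{equation}
Then $X=0$ is GAS on $\mathcal S$, and $V=\rho^2+\zeta^2+q^2\gamma^2$ is a strict CLF on $\mathcal S$. Along every solution, with $V_0=V(X_0)$,
\begin{equation}\label{decay}
V(X(t))\le V_0\,e^{2V_0/q^2-\lambda t},\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Since $|\zeta-\delta|\le(k_1/k_2)|\gamma|$, there is a constant $c>0$, depending only on the gains, such that
\begin{equation}\label{norm}
c^{-1}|X|_{\mathcal S}\le\sqrt V\le c\,|X|_{\mathcal S}\quad\text{on }\Sigma.
\end{equation}
This is property 1 of Definition~\ref{def:clf}.

Put $s=\sinc(2\gamma)=\cos\gamma\,\sinc\gamma$. Then
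\begin{equation}\label{s}
\sin\gamma\cos\gamma=s\gamma,\qquad 1-2\gamma^2\le s^2\le\cos^2\gamma ,
\end{equation}
where the lower bound follows from $s^2\ge2s-1$ and the Taylor bound $s\ge1-\frac23\gamma^2$.

Differentiation gives $V_\delta=2\zeta$ and $V_\gamma=\frac{2k_1}{k_2k_3}\tilde\omega$. Hence, on $\Sigma$,
\begin{align}
-\dot V&=2k_1\rho^2\cos^2\gamma-2k_1s\gamma\zeta
+\frac{2k_1}{k_2k_3}(k_2\gamma+k_3s\zeta)^2\notag\\
&\ge2k_1\rho^2\cos^2\gamma+\frac{k_1k_3}{k_2}s^2\zeta^2+k_2q^2\gamma^2 .\label{vdot}
\end{align}
For the second line, discard half of the last term and expand the other half, whose cross term cancels $-2k_1s\gamma\zeta$. As $s^2\le\cos^2\gamma\le1$, we read off
\begin{equation*}
-\dot V\ge\lambda s^2V\qquad\text{and}\qquad-\dot V\ge\lambda q^2\gamma^2 .
\end{equation*}
Add $2V/q^2$ times the second inequality to the first. By \eqref{s},
\begin{equation}\label{key}
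\boxed{\,-\Bigl(1+\frac{2V}{q^2}\Bigr)\dot V\ge\lambda(s^2+2\gamma^2)V\ge\lambda V\,}\,.
\end{equation}
Thus $\dot V<0$ on $\Sigma\setminus\{0\}$, which is property 2. Solutions of the smooth system \eqref{loop} therefore stay in compact sublevel sets of $V$ and exist for all $t\ge0$.

By the product rule, \eqref{key} says that $Ve^{2V/q^2+\lambda t}$ is nonincreasing, which gives \eqref{decay}. By \eqref{norm}, $|X(t)|_{\mathcal S}\le\beta(|X_0|_{\mathcal S},t)$ with the class $\mathcal{KL}$ function
\begin{equation}\label{beta}
\beta(r,t)=c^2r\exp\Bigl(\frac{c^2r^2}{q^2}-\frac{\lambda t}{2}\Bigr).
\end{equation}
Hence $X=0$ is GAS on $\mathcal S$.
\end{proof}

In Cartesian coordinates the conclusion is attractivity, not stability, as in \cite[Cor.~1]{source}. It now comes with an exponential rate.

\begin{corollary}
Under the feedback of Theorem~\ref{thm:glofo}, with the angles followed continuously in time, every solution with $x_0^2+y_0^2>0$ satisfies
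\begin{equation*}
|x(t)|+|y(t)|+|\theta(t)|\le\sqrt2\,\beta(r_0,t),\qquad t\ge0,
\end{equation*}
where $r_0=|x_0|+|y_0|+|\theta_0|+2|\delta_0|$ and $\beta$ is given by \eqref{beta}.
\end{corollary}

Indeed, $|x|+|y|+|\theta|\le\sqrt2\,|X|_{\mathcal S}$ and $|X_0|_{\mathcal S}\le r_0$.

\subsection{The Controller with Bounded LoS Angle (BoFo)}

Replacing $\gamma$ by $2\tan(\gamma/2)$ in the argument above yields \cite[Thm.~2]{source}, again with an explicit estimate.

\begin{theorem}\label{thm:bofo}
Let $k_1,k_2,k_3>0$, and apply \eqref{inputs} to \eqref{polar} with
\begin{equation*}
\tilde\omega=k_2\sin\gamma+\frac{k_3\,\zeta\cos\gamma}{\bigl(1+\tan^2\frac\gamma2\bigr)^2},\quad
\zeta=\delta+\frac{k_1}{k_2}\sin\gamma .
\end{equation*}
Then $X=0$ is GAS on $\mathcal S_1$, and $V=\rho^2+\zeta^2+4q^2\tan^2\frac\gamma2$ is a strict CLF on $\mathcal S_1$. Every solution starting in $\mathcal S_1$ satisfies \eqref{decay}.
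\end{theorem}

\begin{proof}
Put $\Gamma=2\tan\frac\gamma2$, $N=d\Gamma/d\gamma=1+\tan^2\frac\gamma2$, and $s=(\cos\gamma)/N$. Since $\sin\gamma=\Gamma/N$, we have $|\zeta-\delta|\le(k_1/k_2)|\Gamma|$. So \eqref{norm} holds with $|X|_{\mathcal S_1}$, and the sublevel sets of $V$ are compact subsets of $\Sigma$. With $u=\sin^2\frac\gamma2\le\Gamma^2/4$, we have $s=(1-2u)(1-u)\ge1-\frac34\Gamma^2$. As in \eqref{s},
\begin{equation*}
\sin\gamma\cos\gamma=s\Gamma,\qquad1-2\Gamma^2\le s^2\le\cos^2\gamma .
\end{equation*}
Finally,
\begin{equation*}
\tilde\omega=\frac{k_2\Gamma+k_3s\zeta}{N},\qquad
V_\gamma=\frac{2k_1N}{k_2k_3}(k_2\Gamma+k_3s\zeta),
\end{equation*}
and $N$ cancels in the product $V_\gamma\tilde\omega$. Thus \eqref{vdot} holds with $\Gamma$ in place of $\gamma$ outside the cosine, and the rest of the proof of Theorem~\ref{thm:glofo} applies with the same replacement.
\end{proof}

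\subsection{On the Steps That Are No Longer Needed}

The proof in \cite{source} first derives the open-loop and closed-loop systems in the coordinates $(\zeta,\gamma)$. Here $\zeta$ is only an abbreviation. Because \eqref{glofo} is a multiple of $V_\gamma$, the derivative \eqref{vdot} is read directly from \eqref{loop}.

That proof then uses three existence statements: \cite[Lemma 4.3]{khalil} for the bounds on $V$, the same lemma for a class $\mathcal K$ lower bound on $-\dot V$, and \cite[Lemma 4.4]{khalil}, with the comparison principle, for $\beta$. The first is replaced by the triangle inequality in \eqref{norm}, the second by the sum \eqref{key}, and the third by the product rule.

The second of these steps also requires a check at infinity. A positive definite function, such as $z^2e^{-z^2}$, need not have a global class $\mathcal K$ lower bound. Radial unboundedness would suffice, but $-\dot V$ lacks it: by the first line of \eqref{vdot}, it is constant on $\{\gamma=\pi/2\}$. No separate check arises in our proof, since \eqref{key} is itself the global bound
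\begin{equation*}
\dot V\le-\alpha(V),\qquad \alpha(V)=\frac{\lambda V}{1+2V/q^2},\qquad\alpha\in\mathcal K .
\end{equation*}

\begin{thebibliography}{99}

\bibitem{aicardi} M.~Aicardi, G.~Casalino, A.~Bicchi, and A.~Balestrino, ``Closed loop steering of unicycle like vehicles via Lyapunov techniques,'' \emph{IEEE Robotics \& Automation Magazine}, vol.~2, no.~1, pp.~27--35, 1995.

\bibitem{brockett} R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp.~181--191.

\bibitem{han} T.~Han and B.~Wang, ``Safety-critical stabilization of force-controlled nonholonomic mobile robots,'' \emph{IEEE Control Systems Letters}, vol.~8, pp.~2469--2474, 2024; arXiv:2408.10941.

\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{krstic04} M.~Krsti\'c, ``Feedback linearizability and explicit integrator forwarding controllers for classes of feedforward systems,'' \emph{IEEE Trans. Automatic Control}, vol.~49, no.~10, pp.~1668--1682, 2004.

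\bibitem{source} M.~Krsti\'c, V.~Todorovski, K.~H. Kim, and A.~Astolfi, ``Integrator forwading [sic] design for unicycles with constant and actuated velocity in polar coordinates,'' arXiv:2509.25579, 2025.

\bibitem{mazenc} F.~Mazenc and L.~Praly, ``Adding integrations, saturated controls, and stabilization for feedforward systems,'' \emph{IEEE Trans. Automatic Control}, vol.~41, no.~11, pp.~1559--1578, 1996.

\bibitem{praly} L.~Praly and Y.~Wang, ``Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability,'' \emph{Mathematics of Control, Signals and Systems}, vol.~9, pp.~1--33, 1996.

\bibitem{sepulchre} R.~Sepulchre, M.~Jankovi\'c, and P.~V. Kokotovi\'c, ``Integrator forwarding: a new recursive nonlinear robust design,'' \emph{Automatica}, vol.~33, no.~5, pp.~979--984, 1997.

\bibitem{partI} V.~Todorovski, K.~H. Kim, A.~Astolfi, and M.~Krsti\'c, ``Nonholonomic robot parking by feedback---Part I: Modular strict CLF designs,'' arXiv:2511.15119, 2025.

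\bibitem{modular} V.~Todorovski, K.~H. Kim, and M.~Krsti\'c, ``Modular design of strict control Lyapunov functions for global stabilization of the unicycle in polar coordinates,'' arXiv:2509.25575, 2025.

\end{thebibliography}

\end{document}
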